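# High-Dimensional Swap Regret from Curvature and Adaptive Harmonic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study swap regret when the actions form a high-dimensional convex body and the rewards are linear. For the Euclidean ball, the best known dimension-free guarantee comes from best responding to the harmonic forecasts of Fishelson and Mohri, which gives average swap regret $\varepsilon$ in $\exp(O(1/\varepsilon))$ rounds. Their weights are optimal for calibration. We ask whether they are also optimal for the decision maker who responds to them.

They are not. We give an explicit algorithm that needs only $\exp(O(1/\sqrt\varepsilon))$ rounds, and we prove a matching lower bound. No choice of fixed weights in their framework attains this rate.

More generally, whenever the Hilbert transform is bounded, our average swap regret is $O(\rho(1/\log T))$, where $\rho$ is the modulus of smoothness of the reward norm. This is optimal for every such space that is closed under $\ell_r$ sums for some finite $r$. In particular, the optimal horizon on $\ell_p$ and Schatten balls is $\exp(\Theta_p(\varepsilon^{-1+1/\max\{p,2\}}))$ for all $1<p<\infty$.

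## 1 Introduction

Consider an operator who points a turbine each morning in the direction of the forecast wind. If the forecast is off by a small angle, the operator loses only about the square of that angle, because the available actions form a round set. On a calm day, however, a tiny error in the forecast can reverse its direction.

A standard measure of such a decision maker's performance is *swap regret*. We group the rounds by the action taken, and ask how much could have been gained by replacing each action with the best one for its group. Best responding to calibrated forecasts keeps swap regret small [FV97].

In high dimensions, the known guarantees are exponential in $1/\varepsilon$. On the Euclidean ball, tree-based algorithms [DDFG24, PR24] use $\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))$ rounds. Fishelson and Mohri [FM26] reduce this to $\exp(O(1/\varepsilon))$ by averaging past outcomes with harmonic weights and replaying the averages with the same weights. They prove that no other fixed weights improve their calibration bound by more than a constant factor. Tang [Tan26] shows that, for Euclidean calibration in high dimensions, weights that depend on the outcomes do not help either.

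*Does this optimality carry over to the decision maker?* We show that the answer depends on the curvature of the action set.

**Our results.** We begin with the standard geometries.

**Theorem 1.1 (Principal consequences, informal).** *Let $1<p<\infty$. Let the actions range over the unit ball of $\ell_p^d$ or of the Schatten $p$-norm, and the rewards over its polar. The optimal dimension-free number of rounds for average swap regret $\varepsilon$ is*

$$
\exp\big(\Theta_p(\varepsilon^{-1/2})\big)\quad\text{if }p\le2,
\qquad
\exp\big(\Theta_p(\varepsilon^{-1+1/p})\big)\quad\text{if }p\ge2 .
$$

*The lower bounds already hold in dimension polynomial in $1/\varepsilon$.*

| Action set | Via [FM26] | This work |
|---|---|---|
| Euclidean ball | $\exp(O(1/\varepsilon))$ | $\exp(\Theta(\varepsilon^{-1/2}))$ |
| Strongly convex set | $\exp(O(1/\varepsilon))$ | $\exp(O(\varepsilon^{-1/2}))$ |
| $\ell_p$ or Schatten ball, $1<p\le2$ | $\exp(O_p(1/\varepsilon))$ | $\exp(\Theta_p(\varepsilon^{-1/2}))$ |
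| $\ell_p$ or Schatten ball, $2\le p<\infty$ | $\exp(O_p(1/\varepsilon))$ | $\exp(\Theta_p(\varepsilon^{-1+1/p}))$ |

**Setting.** Let $E=(\mathbb R^d,\|\cdot\|)$, with $d\ge2$ and unit ball $\mathcal Y$. Unless stated otherwise, the action set is $\mathcal X=\mathcal Y^\circ$. We use the distributional protocol of [FM26], with horizon $T\ge2$. On round $t=0,\dots,T-1$, the learner announces a finitely supported distribution $\mu_t$ on $\mathcal X$, and the adversary then picks a reward vector $y_t\in\mathcal Y$. With $V_x=\sum_t\mu_t(x)y_t$, the swap regret is

$$
\mathsf{Swap}_T=\max_{\phi:\mathcal X\to\mathcal X}\sum_{t,x}\mu_t(x)\langle\phi(x)-x,y_t\rangle
=\sum_x\Big(\max_{x'\in\mathcal X}\langle x',V_x\rangle-\langle x,V_x\rangle\Big).
$$

We write $\mathsf R_T(E)$ for the minimax value of $\mathsf{Swap}_T/T$.

**A general geometric guarantee.** Two parameters enter our bound. The first is the modulus of smoothness of the reward norm, which measures the curvature of $\mathcal X$:

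$$
\rho_E(\tau)=\sup_{\|a\|=\|v\|=1}\frac{\|a+\tau v\|+\|a-\tau v\|}{2}-1 .
$$

The second is the mean-square counterpart of the coefficient $\gamma$ of [FM26]. Let $\hbar(E)\ge1$ be the least constant such that every finite sequence $z_1,\dots,z_L\in E$ satisfies

$$
\sum_{c'=1}^L\Big\|\sum_{c\ne c'}\frac{z_c}{c-c'}\Big\|^2\le\hbar(E)^2\sum_{c=1}^L\|z_c\|^2. \tag{1}
$$

In Euclidean space, Hilbert's inequality gives $\hbar=\pi$.

**Theorem 1.2 (General upper bound).** *For an absolute constant $C$, an explicit algorithm guarantees, for every $E$ and $T$,*

$$
\frac{\mathsf{Swap}_T}{T}\le C\,\rho_E\!\left(\frac{\hbar(E)}{\log T}\right).
$$

Let $\ell_r^n(F)$ denote the $\ell_r$ sum of $n$ copies of a normed space $F$.

**Theorem 1.3 (General lower bound).** *For each $1\le r<\infty$ there are $c_r,C_r>0$ such that, for every $F$ of finite dimension at least two and every $n\ge C_r(\log 2T)^{C_r}$,*

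$$
\mathsf R_T\big(\ell_r^n(F)\big)\ge c_r\,\rho_F(1/\log T).
$$

**Corollary 1.4 (Curvature determines the rate).** *Let $Z\neq\{0\}$ be a Banach space with $\hbar(Z)<\infty$ that contains $\ell_r^2(Z)$ isometrically for some $r<\infty$. Taking the supremum over its finite-dimensional subspaces,*

$$
\boxed{\quad\sup_{E\subseteq Z}\mathsf R_T(E)=\Theta_Z\big(\rho_Z(1/\log T)\big).\quad}
$$

Thus the rate of swap regret depends on the exact shape of the body. For example, $\ell_2(\ell_1^2)$ is within a factor $\sqrt2$ of a Hilbert space, but its rate is $1/\log T$ instead of $1/\log^2T$. Minimax external regret changes only by a constant factor under such a renorming.

**Why adaptive weights?** If the forecast is $p$ and the average outcome is $f$, a best response on the Euclidean ball loses at most $\|f-p\|^2/(2\|p\|)$. Harmonic weights make the numerator $O(1/\log^2T)$ on average, but the adversary can drive the denominator to zero. Proposition 4.2 shows that every fixed choice of weights has average regret $\Omega(1/\log T)$ for this reason.

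We cancel the denominator by replaying each forecast with mass proportional to its norm. This leaves some probability unassigned, which we pass to another copy of the algorithm. When a copy uses little mass, the rewards offered to it nearly sum to zero, and any fixed action can absorb them.

**Scope.** Our bound gives no improvement for polytopes such as the simplex, and we have not optimized its large constants. We do not determine the rate when $\hbar$ is unbounded. Section 5 shows that curvature alone does not determine it in that case.

**Related work.** Our algorithm builds on the averaging and replay scheme of [FM26], and on their observation that its error is a Hilbert transform. To our knowledge, no earlier dimension-free swap regret bound for the ball was subexponential in $1/\varepsilon$. Discretization gives bounds exponential in $d$ [FKO+25]. Polynomial rates are known against restricted deviations, such as linear maps [AFF+26] and proximal maps [CDL+25].

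Curvature is known to help external regret when the cumulative reward stays away from the origin [HLGS17]. The second-order inequality in Lemma 2.2 is of the kind used there. Our work lies in removing the assumption about the origin.

Random dyadic adversaries are standard in this area; see [DFG+24, Pen25] and [FM26, Appendix G]. Lemma 4.3 adapts the device of testing a forecast against its entire future. Tang [Tan26] uses that device for calibration and attributes it to Zou.

**Organization.** Section 2 reduces swap regret to a notion of calibration for directions. Section 3 gives the algorithm. Section 4 proves the lower bounds, and Section 5 shows that the dependence on $\hbar$ cannot be dropped.

## 2 Directional Calibration

We use two classical facts [LT79, Section 1.e]. In dimension at least two, $\rho_E$ is nondecreasing, and for an absolute constant $C_0\ge1$,

$$
\rho_E(\tau)\ge\sqrt{1+\tau^2}-1,
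\qquad
\frac{\rho_E(\sigma)}{\sigma^2}\le C_0\frac{\rho_E(\tau)}{\tau^2}\quad(0<\tau\le\sigma). \tag{2}
$$

A *direction forecaster* announces finitely supported nonnegative measures $\lambda_t$ on the unit sphere of $E$. For a unit vector $u$, put $V_u=\sum_t\lambda_t(u)y_t$, and define

$$
D(V,u)=\inf_{c>0}\frac{\|V-cu\|^2}{c},
\qquad
\mathsf{Dir}(\lambda)=\sum_uD(V_u,u).
$$

The function $D(\cdot,u)$ is positively homogeneous. It is subadditive because $(\alpha+\beta)^2/(c+c')\le\alpha^2/c+\beta^2/c'$. Hence $\mathsf{Dir}$ is positively homogeneous and subadditive in $\lambda$. Taking $c=\|V\|$ gives

$$
D(V,u)\le4\|V\|. \tag{3}
$$

In Euclidean space, minimizing over $c$ gives $D(V,u)=2(\|V\|-\langle u,V\rangle)$.

**Theorem 2.1 (Directional calibration).** *The forecaster of Section 3 announces probability distributions and guarantees, for every outcome sequence,*

$$
\mathsf{Dir}\le C\,\hbar(E)^2\,\frac{T}{\log^2T}.
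$$

To act on the forecasts, replace each direction $u$ by a best response $b(u)\in\arg\max_{x\in\mathcal X}\langle x,u\rangle$. If several directions share a response, merging their groups can only reduce swap regret. We may therefore bound the regret one direction at a time.

**Lemma 2.2.** *For $\mathcal X=\mathcal Y^\circ$ and every $\tau>0$,*

$$
\mathsf{Swap}_T\le2C_0\,\rho_E(\tau)\,\big(6T+\mathsf{Dir}/\tau^2\big).
$$

*Proof.* Fix $u$ with $V=V_u\ne0$. If $c>6\|V\|$, then $\|V-cu\|^2/c\ge c-2\|V\|>4\|V\|$. By (3), the infimum defining $D$ may be restricted to $c\le6\|V\|$.

For such a $c$, put $e=V-cu$. Since $\|cu-e\|\ge c-\langle b(u),e\rangle$,

$$
\|V\|-\langle b(u),V\rangle\le\|cu+e\|+\|cu-e\|-2c\le2c\,\rho_E(\|e\|/c).
$$

By (2) and monotonicity, $\rho_E(\sigma)\le C_0\rho_E(\tau)(1+\sigma^2/\tau^2)$ for all $\sigma$. So the right side is at most $2C_0\rho_E(\tau)\big(6\|V\|+\|e\|^2/(c\tau^2)\big)$. Take the infimum over $c$ and sum over $u$. $\square$

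*Proof of Theorem 1.2.* Combine Theorem 2.1 with Lemma 2.2 at $\tau=\hbar(E)/\log T$. $\square$

The forecaster does not need to know the action set. Call a compact convex set $\mathcal X$ in Euclidean space *$R$-strongly convex* if, for each unit $u$, it lies in the ball of radius $R$ centered at $b(u)-Ru$.

**Corollary 2.3.** *For rewards in the Euclidean unit ball, one sequence of forecasts gives swap regret $O(RT/\log^2T)$ simultaneously on every $R$-strongly convex action set.*

*Proof.* By the inclusion, direction $u$ contributes at most $R(\|V_u\|-\langle u,V_u\rangle)=\frac R2D(V_u,u)$. $\square$

## 3 Adaptive Harmonic Replay

**Proof idea.** We first build a forecaster that may leave mass unassigned, and bound its error in terms of the mass it uses. A single harmonic kernel cannot do this. A rapidly oscillating sequence produces averages of size $1/\log T$, and hence little mass, while its forecast errors are just as large.

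We therefore divide the time scales into levels. The error at one level is controlled by the block averages of the level below. If those averages are large, then the lower level makes the forecasts large, so the forecaster uses a large mass.

### 3.1 A Forecaster That May Abstain

Fix an integer $M\ge1$. Write $\hbar=\hbar(E)$, $\eta=8^{-M}$ and $H_j=\sum_{l=1}^j1/l$. For $1\le i\le M$, set

$$
L_i=2^{2^{i+4}},\qquad h_i=H_{L_i}\ge2^{i+3},\qquad n_i=L_1\cdots L_i,\qquad w_i=\tfrac12\,8^{\,i-M}.
$$

Also set $n_0=1$, $w_0=\eta/2$ and $n=n_M$. The forecaster runs for $n$ steps on inputs $z_0,\dots,z_{n-1}\in\mathcal Y$.

A *level-$i$ block* is an aligned interval of $n_i$ steps. For $i\ge1$, it has $L_i$ children at level $i-1$. Let $c_i(s)\in\{1,\dots,L_i\}$ be the position of the child containing step $s$. Define

$$
Q^{(i)}_{ts}=\frac1{h_i\,n_{i-1}\,(c_i(t)-c_i(s))}
$$

if $s$ and $t$ share a level-$i$ block and $c_i(t)>c_i(s)$, and set $Q^{(i)}_{ts}=0$ otherwise. This matrix is strictly lower triangular, and its row sums are at most one.

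Let $A$ range over the subsets of $\{1,\dots,M\}$ that contain $M$, and let $\mathbb E_A$ denote the uniform average over them. Put $Q^A=\sum_{i\in A}w_iQ^{(i)}$.

> **Algorithm 1 (Replay in proportion to the norm).** For each step $s$ and each $A$, store $p_{s,A}=\sum_tQ^A_{st}z_t$. On step $t$, announce
> $$\lambda_t=\mathbb E_A\sum_{s:\,p_{s,A}\ne0}Q^A_{ts}\,\|p_{s,A}\|\;\delta_{p_{s,A}/\|p_{s,A}\|}.$$

The measure $\lambda_t$ depends only on earlier inputs. Since $\sum_{i\ge1}w_i<1$, we have $\|p_{s,A}\|\le1$, and the total mass $|\lambda_t|$ is at most one.

**Lemma 3.1 (Error is proportional to mass).** *Let $W=\sum_t|\lambda_t|$. For every input sequence,*

$$
\mathsf{Dir}(\lambda)\le20\,\hbar^2\,4^{-M}(W+\eta n),
\qquad
\Big\|\sum_tz_t\Big\|\le320\,(W+\eta n).
$$

*Proof.* Expectations below are over a uniform step $s$ and a uniform $A$. Let $m=\mathbb E\|p_{s,A}\|$. Let $\beta_i$ be the average, over level-$i$ blocks, of the norm of the block mean of $z$.

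Column $s$ of $Q^{(i)}$ has sum $H_{L_i-c}/h_i$, where $c=c_i(s)$. Call a position $c$ *late* if $L_i-c<L_i^{15/16}$. The fraction of late positions is

$$
2^{-2^i}\le4\cdot8^{-i}. \tag{4}
$$

At every other position,

$$
1-\frac{H_{L_i-c}}{h_i}\le\frac{\ln(L_i/(L_i-c))}{\ln L_i}\le\frac1{16}. \tag{5}
$$

**Large forecasts use large mass.** Every $A$ contains $M$, and $w_M=\frac12$. So (4) and (5) give

$$
\frac Wn=\mathbb E\Big[\|p_{s,A}\|\sum_tQ^A_{ts}\Big]\ge\frac{15}{32}(m-4\eta).
$$

Setting $\Lambda=4m+4\eta$, we obtain

$$
\Lambda\le20\,(W/n+\eta). \tag{6}
$$

**Large block means force large forecasts.** We claim that

$$
w_i\beta_i\le\Lambda\qquad(0\le i<M). \tag{7}
$$

This holds for $i=0$ because $\beta_0\le1$. Let $1\le i<M$. Pair each $A$ with the set obtained by adding or removing $i$. The two stored vectors differ by $w_i(Q^{(i)}z)_s$, so the triangle inequality gives

$$
w_i\,\mathbb E\|(Q^{(i)}z)_s\|\le2m.
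$$

In a level-$i$ block with child means $\bar z_c$, the average of $Q^{(i)}z$ is $L_i^{-1}\sum_c(H_{L_i-c}/h_i)\,\bar z_c$. Comparing this with the block mean, using (4) and (5), gives

$$
\beta_i\le\mathbb E\|(Q^{(i)}z)_s\|+\frac{\beta_{i-1}}{16}+4\cdot8^{-i}.
$$

Multiply by $w_i=8w_{i-1}$. By induction,

$$
w_i\beta_i\le2m+\tfrac12w_{i-1}\beta_{i-1}+2\eta\le\Lambda .
$$

This proves (7). In particular, $\|\frac1n\sum_tz_t\|\le\beta_{M-1}\le16\Lambda$. With (6), this is the second assertion.

**The error is a Hilbert transform.** Put $f_{s,A}=\sum_tQ^A_{ts}z_t$. The pair $(s,A)$ contributes the vector $2^{1-M}\|p_{s,A}\|f_{s,A}$ to its direction. Choosing $c=2^{1-M}\|p_{s,A}\|^2$ in the definition of $D$ bounds its error by $2^{1-M}\|f_{s,A}-p_{s,A}\|^2$. By subadditivity,

$$
\mathsf{Dir}(\lambda)\le n\,\mathbb E\|f_{s,A}-p_{s,A}\|^2. \tag{8}
$$

The level-$i$ term of $f_{s,A}-p_{s,A}$ is

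$$
\frac{w_i}{h_i}\sum_{c\ne c_i(s)}\frac{\bar z_c}{c-c_i(s)},
$$

where the $\bar z_c$ are the child means of the level-$i$ block containing $s$. Apply (1) in each block and use $\|\bar z_c\|^2\le\|\bar z_c\|$. The root mean square of this term is at most $\hbar w_i\sqrt{\beta_{i-1}}/h_i$. By Minkowski's inequality and (7),

$$
\big(\mathbb E\|f_{s,A}-p_{s,A}\|^2\big)^{1/2}
\le\hbar\sqrt\Lambda\sum_{i=1}^M\frac{\sqrt{8w_i}}{h_i}
\le\hbar\sqrt\Lambda\;2^{-M-2}\sum_{i=1}^M2^{(i-M)/2}
\le\hbar\sqrt\Lambda\;2^{-M}.
$$

Combining this with (6) and (8) proves the first assertion. $\square$

### 3.2 Assigning the Remaining Mass

Let $J=4^M$. We arrange $J$ *layers* in series. Each layer keeps its own clock, which advances with the mass offered to it. One step of a layer consists of exactly $J$ units of offered mass. Every $n$ steps form a *batch*, and each batch is a fresh run of Algorithm 1.

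> **Algorithm 2 (Cascade).** On round $t$, set $q_t^1=1$. For $j=1,\dots,J$:
>
> 1. Let $\alpha_t^j$ be the smaller of $q_t^j$ and the mass still missing from layer $j$'s current step. Add $\alpha_t^j$ to that step.
> 2. Let $\lambda_t^j$ be $\alpha_t^j$ times the measure that Algorithm 1 announces for that step.
> 3. Pass on $q_t^{j+1}=q_t^j-|\lambda_t^j|$.
>
> With $u_*$ a fixed unit vector, announce
> $$\nu_t=\frac1J\sum_{j=1}^J\Big(\sum_{i<j}\lambda_t^i+q_t^j\,\delta_{u_*}\Big).$$
> Observe $y_t$. Each layer whose step is now full gives Algorithm 1 the input $z=J^{-1}\sum_{t'}\alpha_{t'}^jy_{t'}$, summed over the rounds of that step.

Each term in parentheses has mass one, so $\nu_t$ is a probability distribution. It depends only on earlier outcomes. Given an oracle for the norm, the running time is polynomial in $T$ and $d$.

*Proof of Theorem 2.1.* If $T<2^{128}$, then (3) gives the bound for any forecaster. Otherwise, let $M$ be the largest integer with $2^{M+6}\le\log_2T$. Then

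$$
J\ge(\log_2T/128)^2,\qquad J^3n\le2^{6M+2^{M+5}}\le T.
$$

By subadditivity and (3),

$$
\mathsf{Dir}(\nu)\le\sum_{j=1}^J\mathsf{Dir}(\lambda^j)+\frac4J\sum_{j=1}^J\Big\|\sum_tq_t^jy_t\Big\|. \tag{9}
$$

Let $W^j=\sum_t|\lambda^j_t|$, so that $\sum_jW^j\le T$. On a complete batch, the error, the mass used, and the vector $\sum_t\alpha_t^jy_t$ are exactly $J$ times the corresponding quantities in Lemma 3.1. A layer has at most $T/(Jn)$ complete batches, and its incomplete batch holds mass at most $Jn$. Hence

$$
\mathsf{Dir}(\lambda^j)\le\frac{20\hbar^2}{J}(W^j+\eta T)+4Jn .
$$

We have $\alpha_t^j<q_t^j$ only on rounds that complete a step, and there are at most $T/J$ such rounds. Hence

$$
\Big\|\sum_tq_t^jy_t\Big\|\le320\,(W^j+\eta T)+Jn+\frac TJ .
$$

Substitute both bounds into (9), and use $\eta J\le1$ and $J^3n\le T$. This gives

$$
\mathsf{Dir}(\nu)\le(40\hbar^2+2572)\,\frac TJ=O\!\left(\frac{\hbar^2T}{\log^2T}\right).\qquad\square
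$$

## 4 Optimality of the Modulus of Smoothness

### 4.1 A Scalar Adversary

Let $k=\lceil\log_2T\rceil+1$. Draw $j$ uniformly from $\{0,\dots,k-1\}$. Give each dyadic interval of length $2^j$ in $[0,2^{k-1})$ an independent value, equal to $0$ with probability $\frac12$ and to each of $\pm1$ with probability $\frac14$. Let $\xi_s$ be the value of the interval containing $s$.

Fix a round $t$. For $s\ge t$, let $\bar\xi_s=\mathbb E[\xi_s\mid j,\xi_0,\dots,\xi_{t-1}]$. For a probability vector $\pi$ on $\{t,\dots,T-1\}$, write $\xi_\pi=\sum_s\pi_s\xi_s$, and use the same notation for other sequences.

**Lemma 4.1.** *For every convex $\psi:\mathbb R\to\mathbb R$ and every fixed $\pi$,*

$$
\mathbb E\psi(\xi_\pi)-\mathbb E\psi(\bar\xi_\pi)\ge\tfrac18\big(\psi(1/k)+\psi(-1/k)-2\psi(0)\big).
$$

*Proof.* Let $g(\sigma)=\psi(\sigma)+\psi(-\sigma)-2\psi(0)$, which is convex and nonnegative. Partition $[t,2^{k-1})$ into sets $I_0,\dots,I_{k-1}$, where $I_j$ is empty or a dyadic interval of length $2^j$.

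Condition on $j$ and the past. The conditional gap is nonnegative by Jensen's inequality. At most one interval of length $2^j$ contains both $t-1$ and $t$. Given $j$, with probability at least $\frac12$ there is no such interval or its value is zero.

In that event, $\bar\xi_\pi=0$, and $\xi_\pi$ is a sum of independent centered terms, one for each future interval. Averaging out all terms except that of $I_j$ shows that the conditional gap is at least $\frac14g(\pi(I_j))$. The total gap is therefore at least

$$
\frac1{8k}\sum_jg(\pi(I_j))\ge\frac18\,g(1/k).\qquad\square
$$

This already rules out fixed weights. Recall the general algorithm of [FM26, Section 2]. It fixes matrices $P,Q$, stores the convex combinations $p_s=\sum_{t\le s}P_{st}y_t$, and announces the distribution $\sum_{s<t}Q_{ts}\delta_{p_s}$ on each round $t\ge1$.

**Proposition 4.2 (Fixed weights are slower).** *For every such $P,Q$, best responding on the Euclidean ball in $\mathbb R^{T+1}$ has swap regret at least $(T-1)/(8k)-2$ on some sequence.*

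*Proof.* Let $e_0,\dots,e_T$ be the standard basis and $\theta=1/(16k)$. Take $y_t=(1-\theta)\xi_te_T+\theta e_t$. The first $T$ coordinates of $p_s$ are $\theta$ times row $s$ of $P$. So two stored forecasts have the same response exactly when their rows agree.

Group equal rows, and ignore round $0$ at a cost of at most $2$. Each group has an action $x$ that is determined before its first use, and it is played with deterministic weights. If their total is positive, normalize them to a probability vector $\pi$. Lemma 4.1 with $\psi=|\cdot|$ gives

$$
\mathbb E\big[\|y_\pi\|-\langle x,y_\pi\rangle\big]
\ge(1-\theta)\big(\mathbb E|\xi_\pi|-\mathbb E|\bar\xi_\pi|\big)-\theta\ge\frac1{8k}.
$$

The groups have total mass $T-1$. $\square$

### 4.2 Full Proof of Theorem 1.3

A general learner may decide how often to reuse an action after seeing how it performs. We therefore need a gap that holds for all $\pi$ at once.

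**Lemma 4.3.** *Let $y_0,\dots,y_{T-1}\in\mathcal Y$ be random, and let $0<\delta\le1$. Suppose that, for every $t$ and every $x\in\mathcal Y^\circ$ determined by $y_0,\dots,y_{t-1}$, the event*

$$
\|v\|-\langle x,v\rangle\ge\delta\quad\text{for all }v\in\operatorname{conv}\{y_t,\dots,y_{T-1}\} \tag{10}
$$

*has probability at least $1-\delta/6$. Then every learner has $\mathbb E\,\mathsf{Swap}_T\ge\delta T/2$.*

*Proof.* Given the whole sequence, let $t(x)$ be the first $t$ for which (10) holds. The minimax theorem gives $\phi(x)\in\mathcal Y^\circ$ with $\langle\phi(x)-x,y_t\rangle\ge\delta$ for all $t\ge t(x)$. If there is no such $t$, set $\phi(x)=x$.

An action drawn from $\mu_t$ is a function of the past and an independent seed. It therefore satisfies $t(x)\le t$ with probability at least $1-\delta/6$. The gain of $\phi$ is never below $-2$, so its expected gain on round $t$ is at least $\delta-(\delta+2)\delta/6\ge\delta/2$. $\square$

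*Proof of Theorem 1.3.* Normalize the norm of $\ell_r^n(F)$ as $(\frac1n\sum_i\|z_i\|^r)^{1/r}$, and the pairing as $\frac1n\sum_i\langle x_i,z_i\rangle$. Put $\rho=\rho_F(1/k)$, and choose unit vectors $a,v\in F$ attaining it. Take independent copies $\xi^1,\dots,\xi^n$ of the scalar process, and set

$$
y_s=\tfrac12\,(a+\xi_s^iv)_{i\le n}.
$$

Fix $t$ and an action $x$ determined by the past. Define $\bar y_s$ in the same way from the $\bar\xi^i_s$. For $\psi(\sigma)=\|a+\sigma v\|^r$, Lemma 4.1 gives

$$
\mathbb E\psi(\xi_\pi)-\mathbb E\psi(\bar\xi_\pi)\ge\tfrac14\big((1+\rho)^r-1\big)\ge\rho/4 . \tag{11}
$$

**The gap holds uniformly.** Let

$$
\Delta_1=\sup_\pi\Big|\frac1n\sum_i\psi(\xi^i_\pi)-\mathbb E\psi(\xi_\pi)\Big|,
$$

and define $\Delta_2$ likewise with $\bar\xi$. The function $\psi$ is $r2^{r-1}$-Lipschitz on $[-1,1]$. Symmetrization and the contraction inequality [LT91, Theorem 4.12] reduce each supremum to one that is linear in $\pi$. That supremum is attained at one of at most $T$ vertices, so Hoeffding's maximal inequality gives

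$$
\mathbb E\Delta_1+\mathbb E\Delta_2=O_r\big(\sqrt{k/n}\big).
$$

**The action cannot anticipate the future.** Let $\Delta_3=\max_{s\ge t}|\langle x,y_s-\bar y_s\rangle|$. Condition on the scales and pasts of all copies. Each pairing is then a sum of independent centered terms bounded by $\|x_i\|_*/n$. Since $x$ is in the dual unit ball,

$$
\frac1n\Big(\sum_i\|x_i\|_*^2\Big)^{1/2}\le n^{-1/\max\{2,r\}}.
$$

The same maximal inequality gives $\mathbb E\Delta_3=O(\sqrt k\,n^{-1/\max\{2,r\}})$.

**Conclusion.** Set $\delta=\rho/(16r2^r)$. Suppose that $\Delta_1+\Delta_2\le\rho/8$ and $\Delta_3\le\delta$. By (11), $\|2y_\pi\|^r-\|2\bar y_\pi\|^r\ge\rho/8$ for every $\pi$. Both norms are at most $2$, so $\|y_\pi\|-\|\bar y_\pi\|\ge2\delta$. Since $\langle x,y_\pi\rangle\le\|\bar y_\pi\|+\Delta_3$, condition (10) holds.

By (2), $\rho\ge1/(3k^2)$. Markov's inequality therefore makes the failure probability at most $\delta/6$ once $n$ exceeds a polynomial in $k$ that depends only on $r$. Lemma 4.3 gives $\mathsf R_T\ge\delta/2$. Finally, (2) shows that $\rho_F(1/k)=\Omega(\rho_F(1/\log T))$. $\square$

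### 4.3 Geometric Consequences

If $E_0$ is a subspace of $E$, then $\mathsf R_T(E_0)\le\mathsf R_T(E)$. Indeed, a learner for $E$ becomes a learner for $E_0$ by restricting its actions to $E_0$, and this can only merge groups.

*Proof of Corollary 1.4.* Passing to a subspace increases neither $\rho$ nor $\hbar$. Theorem 1.2 and (2) thus give the upper bound. For the lower bound, choose a plane $F\subseteq Z$ with $\rho_F(1/\log T)\ge\frac12\rho_Z(1/\log T)$. Iterating the hypothesis embeds every $\ell_r^n(F)$ in $Z$, so Theorem 1.3 applies. $\square$

*Proof of Theorem 1.1.* Let $q=p/(p-1)$. The space $\ell_q$ and the Schatten class $S_q$ are UMD spaces, and so satisfy (1) with a finite constant [BGM86, HNVW16]. Both have $\rho(\tau)=O_q(\tau^{\min\{q,2\}})$ [BCL94]. Theorem 1.2 gives

$$
\mathsf R_T=O_q\big((\log T)^{-\min\{q,2\}}\big).
$$

Conversely, $F=\ell_q^2$ has $\rho_F(\tau)=\Omega_q(\tau^{\min\{q,2\}})$ for $\tau\le2$. For $q\le2$, use the two coordinate vectors, and for $q\ge2$, use (2). Now $\ell_q^n(F)=\ell_q^{2n}$, which is also the diagonal of $S_q^{2n}$. Theorem 1.3 gives the matching lower bound in dimension polynomial in $\log T$. Solving for $T$ completes the proof. $\square$

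No high-dimensional norm admits a faster rate than the Euclidean one.

**Corollary 4.4.** *There is an absolute constant $c>0$ such that, for each $T$, every $E$ of sufficiently large dimension has $\mathsf R_T(E)\ge c/\log^2T$.*

*Proof.* Fix $n$ and $\theta>0$. By Dvoretzky's theorem, every $E$ of large enough dimension has an $n$-dimensional subspace with a Euclidean norm satisfying $(1-\theta)|v|\le\|v\|\le|v|$. Restricted actions lie in its Euclidean unit ball, so $\mathsf R_T(E)\ge\mathsf R_T(\ell_2^n)-\theta$. Apply Theorem 1.3 and take $\theta$ small. $\square$

## 5 Curvature Alone Is Not Enough

Fishelson and Mohri use nested $\ell_2$ and $\ell_4$ sums to separate their coefficient from online linear optimization. They show that half the square of any such norm is $3$-smooth [FM26, proof of Proposition F.2]. In particular, its modulus satisfies $\rho(\tau)\le\frac32\tau^2$. We show that norms of this kind can have a slower rate than the Euclidean norm.

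**Proposition 5.1.** *There is an absolute constant $c>0$ such that, for every $T$, some $E$ satisfies $\rho_E(\tau)\le\frac32\tau^2$ for all $\tau$, and $\mathsf R_T(E)\ge c/\log^{3/2}T$.*

*Proof.* By padding with zero rewards, we may assume $T=2^{k-1}$. Take a $B$-ary tree with $k$ levels of vertices, where $B$ is large. For a vector $z$ indexed by the vertices, define

$$
N_v(z)^4=z_v^4+\Big(\sum_{v'\text{ child of }v}N_{v'}(z)^2\Big)^2,
\qquad
\|(\alpha,z)\|^2=\alpha^2+N_{\rm root}(z)^2 .
$$

This norm is a nested $\ell_2$ and $\ell_4$ sum.

Choose a binary subtree by giving each chosen vertex a uniformly random ordered pair of distinct children. Its leaves, in order, index the rounds. Let $\mathbf 1_s$ be the indicator of the path to leaf $s$, and set

$$
y_s=2^{-1/2}\,(1,\ k^{-1/4}\mathbf 1_s).
$$

This is a unit vector.

Fix $t$ and an action $x$ determined by the past. Call a vertex *old* if it is the root or lies on an earlier path. Call the other chosen vertices *new*. A prime on a vector will denote that its new coordinates have been set to zero.

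**New coordinates increase the norm.** Fix $\pi$ on the future rounds, and let $z=\sum_s\pi_s\mathbf 1_s$. The old coordinates of $z$ are supported on the old ancestors $v_1,\dots,v_m$ of leaf $t$, listed from the lowest to the root. Put $\omega_i=z_{v_i}$, $\omega_0=0$ and $g_i=\omega_i-\omega_{i-1}\ge0$. Then $\omega_m=1$ and $N_{\rm root}(z')^4=\sum_i\omega_i^4$.

The vertex $v_i$ has at most two new children, of total weight $g_i$. Writing $N_i=N_{v_i}(z)$ and $N_0=0$, we get $N_i^4\ge\omega_i^4+(N_{i-1}^2+g_i^2/2)^2$. Therefore

$$
N_{\rm root}(z)^4-N_{\rm root}(z')^4\ge\sum_i\big(N_{i-1}^2\,g_i^2+g_i^4/4\big). \tag{12}
$$

Let $i_0$ be the first index with $\omega_{i_0}\ge\frac13$. There are two cases.

- If $\omega_{i_0}\ge\frac23$, then $g_{i_0}\ge\frac13$, and (12) is at least $1/324$.
- Otherwise, $\sum_{i>i_0}g_i\ge\frac13$, and $N_{i-1}^2\ge\sqrt{i-i_0}/9$ for $i>i_0$. Since $\sum_{l\le k}l^{-1/2}\le2\sqrt k$, Cauchy–Schwarz shows that (12) is at least $1/(162\sqrt k)$.

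After rescaling, $\|y_\pi\|-\|y_\pi'\|\ge2\delta$ for every $\pi$, where $\delta=k^{-3/2}/5184$.

**The action misses the new coordinates.** Each $y_s-y_s'$ has norm at most one. It is supported in the subtree of one of at most $k$ new children of old vertices.

At any vertex, the restrictions of $x$ to the $B$ child subtrees have squared dual norms summing to at most one. Given the past, each new child is uniform among at least $B-1$ candidates. Hence

$$
\mathbb E\max_{s\ge t}\,\langle x,y_s-y_s'\rangle^2\le\frac{k}{B-1}.
$$

For large $B$, all these pairings are at most $\delta$ with probability at least $1-\delta/6$. Then (10) holds, and Lemma 4.3 completes the proof. $\square$
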